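# Reproducing any test: $\ell_1$ geometry makes kernel two-sample testing complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much can a kernel two-sample test gain by leaving Euclidean geometry? Scetbon and Varoquaux proposed to compare mean embeddings with an $L^p$ distance, and argued for $p=1$. We show that, when the kernel is chosen for the sample size, the gain is as large as it could be. Every symmetric two-sample statistic is, up to additive constants, a limit of $L^p$ statistics if and only if $p$ is not an even integer. Thus $L^1$ tests match every symmetric permutation test. We then prove lower bounds that hold for all kernels at once. There are problems on which an $\ell_1$ test of level $0.01$ succeeds with five observations per sample, while every MMD test needs more than any prescribed number. A Gaussian kernel with well-chosen frequencies is enough for this. For densities bounded by $B$, the largest possible gap is between $n$ and $B^{\Theta(n)}$ observations. Finally, we determine the price of completeness. On $M$ cells, with $n$ observations per sample, it is of order $M^{2n-1}$ test locations, up to a factor $\log M$.

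---

We study tests of the hypothesis $P=Q$ that measure the difference of two kernel mean embeddings. The usual measure is a Hilbert norm, as in the Maximum Mean Discrepancy (MMD) [6] and its linear-time relatives [3, 8]. Scetbon and Varoquaux [14] use $L^p$ norms instead. They prove that, under a fixed alternative and in large samples, their $\ell_1$ test rejects whenever the $\ell_2$ test does, with high probability. Since both tests are consistent, the same holds with the roles exchanged, so this does not measure the gain. It leaves open which problems an $\ell_1$ test can solve with a given number of observations, and whether an MMD with a better kernel could always do as well.

We first recall the statistics and the known comparisons. We then show that $L^p$ statistics reproduce every symmetric statistic, unless $p$ is an even integer. Next we do the same with finitely many locations, in space and in frequency. Finally, we construct families of alternatives on which the Euclidean tests fail for every kernel. These families show that the gain in sample size is unbounded in general, that it is exponential for bounded densities, and that our number of locations is nearly optimal. All proofs are in the supplementary materials.

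## 1 Prior art: $\ell_1$ and Euclidean two-sample tests

Let $X=(x_i)_{i\le n}$ and $Y=(y_i)_{i\le n}$ be independent i.i.d. samples from $P$ and $Q$ on $\mathbb R^d$, where $d\ge1$ is arbitrary. Write $Z=(X,Y)$ and $\mu_X(t)=\frac1n\sum_ik(x_i,t)$. We call a kernel *regular* if it is positive definite, bounded, characteristic and analytic, as assumed in [14]. Given a probability measure $\Gamma$ or locations $T_1,\dots,T_J$, set

$$D_p^k[X,Y]=\int|\mu_X-\mu_Y|^p\,d\Gamma,\qquad \widehat d_{\ell_1,\mu,J}[X,Y]=\sqrt n\sum_{j=1}^J|\mu_X(T_j)-\mu_Y(T_j)|.$$

The frequency version $\widehat d_{\ell_1,\Phi,J}$ of [14] replaces the $J$ features $k(x,T_j)$ by the $2J$ features $f(x)\cos\langle x,T_j\rangle$ and $f(x)\sin\langle x,T_j\rangle$. Here $f$ is the inverse Fourier transform of a translation-invariant kernel.

The permutation p-value of a statistic $G$ is the fraction $\pi_G(Z)$ of permutations $\tau$ of the pooled sample such that $G(\tau Z)\ge G(Z)$. Rejecting when $\pi_G\le\alpha$ has level $\alpha$ for every $P=Q$.

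**Definition 1.1.** A Borel statistic $F(X,Y)\in\mathbb R$ is *symmetric* if it is unchanged by reordering $X$, by reordering $Y$, and by exchanging $X$ with $Y$.

The three statistics above are symmetric. The smallest p-value that a symmetric statistic can return is $\alpha_n:=2/\binom{2n}{n}$.

Earlier comparisons of the two norms concern the Gaussian limit. For identity covariance, Pinelis [11] computes a gain of about 3% for $\ell_1$ in dimension two, and proves a loss as the dimension grows. Zhu and Shao [19] find gains from the $\ell_1$ distance on the sample space, but their statistics are still sums over pairs of observations.

The MMD with a tuned bandwidth is minimax optimal over Sobolev balls [16]. Its known weaknesses [7, 12] concern a given kernel or family of kernels. Closest to our lower bounds is the work of Diakonikolas, Kane, Liu and Pittas [4], who rule out all thresholds of low-degree polynomials in the coordinates for non-Gaussian component analysis. That class does not contain all kernels. They also show that moment calculations alone cannot rule out a threshold test. We know of no earlier result that describes the tests reachable by $L^p$ distances, or that separates them from all MMD tests by an unbounded gap at a fixed sample size.

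## 2 A family of distances that reproduce every statistic

When $p$ is even, $D_p^k$ expands into terms that involve at most $p$ observations. For every other $p$, symmetry is the only restriction (see proof in supp. mat. A).

**Theorem 2.1.** *Let $1\le p<\infty$ and let $\Gamma$ be an absolutely continuous probability measure on $\mathbb R^d$. The following are equivalent.*

1. *$p$ is not an even integer.*
2. *For every $n\ge1$ and every symmetric statistic $F$, there are regular kernels $k_l$ and constants $b_l$ such that $D_p^{k_l}-b_l\to F$ Lebesgue-almost everywhere.*

Additive constants do not change a permutation test, which gives the following.

**Corollary 2.1.** *Let $p$ and $\Gamma$ be as above, with $p$ not an even integer. Fix $n$, a symmetric statistic $F$ and $\varepsilon>0$. Let $\mathcal A$ be a family of pairs of absolutely continuous distributions that is finite, or totally bounded in total variation. There is a regular kernel such that, at every level and on every pair of $\mathcal A$, the $L^p$ permutation test has power at least that of the permutation test based on $F$, minus $\varepsilon$.*

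To explain the mechanism, fix $M\ge2n$ disjoint sets, called *cells*. A sample is *separated* if its $2n$ points lie in $2n$ distinct cells. Its *configuration* $c\in\{0,\pm1\}^M$ equals $1$ on the cells of $X$, $-1$ on those of $Y$, and $0$ elsewhere. Let $\mathcal C$ be the set of configurations. On separated samples, a symmetric statistic that depends only on the cells is an even function on $\mathcal C$.

All configurations have Euclidean norm $\sqrt{2n}$. Adding a rotation-invariant family of features therefore shifts the statistic by a constant, and it leaves room to *lower* the weight of any feature. So features can in effect be given signed weights. For example, let $n=2$, let $\xi$ be uniform on $\{\pm1\}^M$, and let $A$ be a set of four cells. Then

$$\mathbb E\Big[\Big(1-\prod_{u\in A}\xi_u\Big)|\langle\xi,c\rangle|\Big]=\frac32+\frac12\,\mathbf 1\{\operatorname{supp}c=A\}.$$

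The weights are nonnegative, and the statistic detects an interaction between four points. With $\langle\xi,c\rangle^2$ in place of the absolute value, the result is the constant $4$.

The special role of even exponents is classical, in the equimeasurability theorem [13] and in the uniqueness of representations of $L^p$ norms [10]. For $p=1$, making a signed measure positive by adding the uniform one is a standard device for zonoids [15, §3.5]; see also [1]. The new point is that, in two-sample testing with densities, this correction costs nothing.

## 3 Reproducing a test with the $\ell_1$ norm

We now turn to finitely many locations. We say that a statistic $G$ *dominates* an even function $F:\mathcal C\to\mathbb R$ if $\pi_G\le\pi_F$ on every separated sample. On such samples, the test based on $G$ rejects whenever the test based on $F$ does, at every level.

### 3.1 Optimizing test locations

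There are of order $M^{2n}$ configurations. Fewer locations suffice, and the kernel can be taken arbitrarily close to the Gaussian $g(x)=e^{-\|x\|^2/2}$ (see supp. mat. B.1).

**Proposition 3.1.** *Let the cells be $M$ disjoint closed balls, let $F:\mathcal C\to\mathbb R$ be even, and let $\varepsilon\in(0,1)$. There are a regular kernel $k(x,t)=\kappa(x-t)$, whose Fourier transform satisfies $(1-\varepsilon)\widehat g\le\widehat\kappa\le(1+\varepsilon)\widehat g$, and*

$$J\le132\,M^{2n-1}$$

*locations, such that $\widehat d_{\ell_1,\mu,J}$ dominates $F$.*

The squared MMD of this kernel is within a factor $1\pm\varepsilon$ of the Gaussian one, for all pairs of distributions. The proposition also holds for the normalized statistic L1-ME of [14], with any fixed regularization $\gamma>0$.

The saving of a factor $M$ is analogous to Baum's count of the neurons needed to memorize points in general position [2]. Here the points are not in general position, there are no biases, and all output weights must be positive.

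### 3.2 Using smooth characteristic functions

In the frequency domain the kernel need not be changed at all, provided the cells are small and generically placed (see supp. mat. B.2).

**Proposition 3.2.** *Let $n\ge2$ and let $f$ be continuous and positive, as it is for a Gaussian kernel of any width. Let $\zeta_1,\dots,\zeta_M\in\mathbb R^d$ be linearly independent over $\mathbb Q$, and let $F:\mathcal C\to\mathbb R$ be even. There are frequencies $T_1,\dots,T_J$ and disjoint closed balls of positive radius, centered at the $\zeta_u$, such that $\widehat d_{\ell_1,\Phi,J}$ dominates $F$ with these balls as cells.*

## 4 Lower bounds for every kernel

The competing tests may use any sample sizes $n_1,n_2$. We consider three types of statistics, built from arbitrary measurable functions.

* **(a) Order $q$.** Sums of functions that each depend on at most $q$ observations. Order $2$ includes the quadratic-time, block and linear-time estimates of the squared MMD, for every kernel. Order $q$ includes $D_p^k$ for even $p\le q$.
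* **(b) Normalized Euclidean.** Statistics $S^{T}(\Sigma+\gamma I)^{-1}S$ with $\gamma>0$, $S=\Psi w$ and $\Sigma=\Psi C\Psi^{T}$. The columns of $\Psi$ are the feature vectors of the observations, for a feature map of any finite dimension. The vector $w$ and the positive semidefinite matrix $C$ are fixed. This includes the regularized ME and SCF statistics [3, 8].
* **(c) $\ell_1$ with $J$ features.** Statistics $\sum_{j\le J}\big|\frac1{n_1}\sum_i\phi_j(x_i)-\frac1{n_2}\sum_i\phi_j(y_i)\big|$.

**Definition 4.1.** The class $\mathcal T(q,J)$ consists of the tests that compare one of these statistics, or its permutation p-value, with a fixed cutoff. It also contains their mixtures, in which all choices are drawn at random independently of the data.

Mixtures cover random locations and random features. All choices may depend on the sample sizes and on the whole family of alternatives. Even so, the gain of the $\ell_1$ norm is unbounded (see supp. mat. C).

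**Theorem 4.1.** *Let $n\ge2$, $s\ge2$ and $\varepsilon\in(0,1)$. There is $c_0>0$ such that the following holds for all large $M$. There is a finite family $\mathcal A$ of pairs $(P,Q)$, whose densities are constant on each of $M$ fixed balls and zero elsewhere, with these two properties.*

1. *With $n$ observations per sample, each of the following statistics returns the p-value $\alpha_n$ with probability at least $1-\varepsilon$, on every pair of $\mathcal A$:*
   * *one statistic $\widehat d_{\ell_1,\mu,J}$ with a regular kernel and $J\le132M^{2n-1}$;*
   * *one statistic $\widehat d_{\ell_1,\Phi,J'}$ with the standard Gaussian kernel.*
2. *Let $J_0=\lfloor c_0M^{2n-1}/\log M\rfloor$. For every $\alpha$, every level-$\alpha$ test in $\mathcal T(2n-1,J_0)$ with $n_1+n_2\le s$ has average power at most $\alpha+\varepsilon$ over $\mathcal A$.*

Since $\alpha_5=1/126$, five observations per sample give an $\ell_1$ test of level $0.01$ and power $1-\varepsilon$. On the same problem, the MMD, ME and SCF tests and the $L^p$ tests with $p=2,4,6,8$ have nearly trivial power with $s$ observations, where $s$ is as large as we like.

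Taking $s=2n$, $\alpha=\alpha_n$ and $\varepsilon=1/4$ shows that, for each fixed $n\ge2$, the number of locations in Proposition 3.1 is optimal up to a factor $O(\log M)$.

The distributions in Theorem 4.1 occupy a small fraction of the cells. Call a family *$B$-bounded* if there is a probability measure $U$ with $P,Q\le BU$ for all its pairs. For such families the largest gain is exponential (see supp. mat. C.3).

**Theorem 4.2.**

1. *For every $\varepsilon\in(0,1)$ there is $n_0$ with the following property. For all integers $n\ge n_0$ and $B\ge9$, there is a finite $B$-bounded family that satisfies item 1 of Theorem 4.1 for some $M$, and on which every level-$\alpha$ test in $\mathcal T(2,1)$ with $n_1+n_2\le B^{n/15}$ has average power at most $\alpha+\varepsilon$.*
2. *Conversely, suppose that some test $\varphi$ with $n$ observations per sample satisfies $\mathbb E_{P,Q}\varphi-\mathbb E_{P,P}\varphi\ge\delta>0$ on a $B$-bounded family. Then, for every $\alpha\in(0,1)$, an MMD test with a bounded kernel has level $\alpha$ and power at least $1-\alpha$ on this family, with $O\big(n^2B^{2n-1}\delta^{-2}\log(2/\alpha)\big)$ observations.*

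**Discussion:** The gain found here does not come from dense differences between embeddings, which is the explanation offered in [14]. It comes from the fact that the absolute value is not a polynomial, so that it sees interactions of every order.

Our kernels and locations depend on $n$, so there is no conflict with comparisons in the Gaussian limit. They also depend on the family of alternatives, as those of the competitors may. The tests are calibrated by permutation and need many locations, and we do not propose them for practical use. The hard families come from a probabilistic construction. The lower bounds do not cover kernels learned from held-out data, and the lower bound on $J$ concerns the unnormalized $\ell_1$ statistic.

## 5 Conclusion

Among the $L^p$ distances between mean embeddings, those with even $p$ are limited, and all the others reproduce every symmetric test on distributions with densities (Theorem 2.1). The resulting gain over every MMD is unbounded in general and exponential for bounded densities (Theorems 4.1 and 4.2). Its cost is the number of test locations, which we determined up to a logarithm. It remains open to find an explicit family with the same separation, and to remove this logarithm.

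---

# Supplementary materials

We write $[M]=\{1,\dots,M\}$, and $e_u$ for the standard basis vectors of $\mathbb R^M$.

## A A family of distances that reproduce every statistic

### A.1 Two lemmas on configurations

**Lemma 1.** *Let $\sigma$ be a probability measure with full support on a compact metric space. Let $h_c=h_{-c}$, $c\in\mathcal C$, be continuous functions on this space, linearly independent when one $c$ is taken from each pair $\pm c$. For every even $F:\mathcal C\to\mathbb R$, there are $\Lambda>0$ and a nonzero finite positive measure $\nu$ such that*

$$\int h_c\,d\nu=\Lambda\int h_c\,d\sigma+F(c)\qquad(c\in\mathcal C).$$

*Proof.* The Gram matrix of the $h_c$ in $L^2(\sigma)$ is invertible. Hence some $W$ in their span satisfies $\int h_cW\,d\sigma=F(c)$ for all $c$. Take $\Lambda>\max|W|$ and $d\nu=(\Lambda+W)\,d\sigma$. ∎

**Lemma 2.** *Suppose that $p\ge1$ is not an even integer and that $F:\mathcal C\to\mathbb R$ is even. There are $a_1,\dots,a_J\in\mathbb R^M$ and $b\in\mathbb R$ with $\sum_j|\langle a_j,c\rangle|^p=b+F(c)$ on $\mathcal C$.*

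*Proof.* Let $h_c(a)=|\langle a,c\rangle|^p$. Two configurations are proportional only if they are equal or opposite. So each $c$ has an orthogonal vector $a$ that is orthogonal to no $c'\ne\pm c$. Near this point, all the $h_{c'}$ are $C^\infty$ and $h_c$ is not. The functions are therefore linearly independent on $\mathbb R^M$, and by homogeneity on the unit sphere.

Apply Lemma 1 with $\sigma$ uniform on the sphere. The integral $\int h_c\,d\sigma$ does not depend on $c$, since $\|c\|_2=\sqrt{2n}$. In finite dimension, the barycenter of a probability measure on a compact set lies in its convex hull. We may thus replace $\nu$ by a finitely supported positive measure with the same integrals. Its weights are absorbed into the vectors by homogeneity. ∎

### A.2 Proof of Theorem 2.1

**(1 ⇒ 2).** Let $\rho$ be the standard Gaussian measure on $\mathbb R^d$. It suffices to approximate $F$ in probability under $\rho^{\otimes2n}$, since a subsequence then converges almost everywhere.

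*Step 1: cells.* By truncation, assume that $F$ is bounded. Take refining finite partitions of $\mathbb R^d$ that generate the Borel sets, with cells of positive $\rho$-mass and maximal mass tending to $0$. The conditional expectations of $F$ given the cells of the $2n$ points are symmetric. They converge to $F$ by martingale convergence, and the probability that the sample is separated tends to $1$. It therefore suffices to fix one partition and to approximate an even function $F(c)$ on separated samples. Let $a_j$ and $b$ be given by Lemma 2, and let $u(x)$ denote the cell of $x$.

*Step 2: a measurable kernel.* The support of $\Gamma$ is infinite. Choose disjoint balls $E_1,\dots,E_J$ centered in this support, so that $\Gamma(E_j)>0$. Their union $E$ can be given arbitrarily small $\rho$-mass. For $\lambda>0$, define $\phi:\mathbb R^d\to\mathbb R^M$ by

$$\phi(x)=\lambda e_{u(x)}\quad(x\notin E),\qquad \phi(x)=\frac n\lambda\,\Gamma(E_j)^{-1/p}a_j\quad(x\in E_j).$$

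Let $k(x,t)=\langle\phi(x),\phi(t)\rangle$. For a separated sample that avoids $E$, we have $\mu_X(t)-\mu_Y(t)=\frac\lambda n\langle c,\phi(t)\rangle$. This equals $\Gamma(E_j)^{-1/p}\langle a_j,c\rangle$ on $E_j$, and it has modulus at most $\lambda^2$ outside $E$. Hence

$$\big|D_p^k[X,Y]-b-F(c)\big|\le\lambda^{2p}.$$

Both $\lambda$ and the probability that the sample meets $E$ can be made arbitrarily small.

*Step 3: a regular kernel.* Let $\phi_\delta$ be the convolution of $\phi$ with $\mathcal N(0,\delta I)$, and set

$$k_\delta(x,t)=\langle\phi_\delta(x),\phi_\delta(t)\rangle+\delta g(x-t).$$

This kernel is positive definite, bounded and analytic. It is characteristic, because its squared MMD is at least $\delta$ times that of the Gaussian kernel. As $\delta\to0$, the functions $\phi_\delta$ stay bounded and converge to $\phi$ almost everywhere. Since $\Gamma$ is absolutely continuous, dominated convergence gives $D_p^{k_\delta}\to D_p^k$ for almost every sample.

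**(2 ⇒ 1).** Let $p$ be even and take $2n>p$. For two samples $z,z'$, consider the mixed difference

$$\Delta G(z,z')=\sum_{I\subset[2n]}(-1)^{|I|}G(z_I,z'_{I^c}).$$

It vanishes when $G$ ignores one of the observations. Expanding the $p$-th power shows that it vanishes for every $D_p^k-b$. It then vanishes almost everywhere for any almost-everywhere limit of such functions. But the symmetric statistic $F(z)=\prod_i\|z_i\|$ has $\Delta F=\prod_i(\|z_i'\|-\|z_i\|)$, which is nonzero almost everywhere. ∎

### A.3 Proof of Corollary 2.1

Let $G_l=D_p^{k_l}-b_l$. For almost every $Z$, we have $G_l\to F$ at all permutations of $Z$. For large $l$, the inequality $F(\tau Z)<F(Z)$ then implies $G_l(\tau Z)<G_l(Z)$, so that $\pi_{G_l}(Z)\le\pi_F(Z)$. Thus $\mathbb P_{P,Q}(\pi_{G_l}>\pi_F)\to0$ for each absolutely continuous pair. This probability is $n$-Lipschitz in each of $P$ and $Q$ for total variation. The convergence is therefore uniform on totally bounded families. ∎

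## B Reproducing a test with the $\ell_1$ norm

Permuting a sample does not change $\operatorname{supp}c$. Let $\operatorname{gap}(F)$ be the smallest distance between two distinct values of $F$, taken to be infinite if $F$ is constant. Suppose that, for some $\beta>0$ and some function $H$,

$$\big|\beta G(Z)-H(\operatorname{supp}c)-F(c)\big|<\tfrac12\operatorname{gap}(F)\quad\text{on all separated samples.}\tag{1}$$

Then $F(\tau Z)<F(Z)$ implies $G(\tau Z)<G(Z)$, so $G$ dominates $F$.

### B.1 Proof of Proposition 3.1

**Lemma 3.** *For every even $F:\mathcal C\to\mathbb R$, there are $J\le132M^{2n-1}$ vectors $a_j\in\mathbb R^M$ and a function $H$ such that $\sum_j|\langle a_j,c\rangle|=H(\operatorname{supp}c)+F(c)$ on $\mathcal C$.*

*Proof.* Put $r=2n-1$ and $V=\{0,\pm1\}^r\setminus\{0\}$.

*Step 1: a spanning family of sign functions.* For each pair $\pm v\in V$, choose $a^0\perp v$ that is orthogonal to no other element of $V$. For small $\delta>0$, the vectors $a^0\pm\delta v$ are orthogonal to no element of $V$, and

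$$\operatorname{sign}\langle a^0+\delta v,\cdot\rangle-\operatorname{sign}\langle a^0-\delta v,\cdot\rangle=2(\mathbf 1_v-\mathbf 1_{-v})\quad\text{on }V.$$

Collect these vectors, close the collection under sign changes of coordinates, and rescale. We obtain a set $\mathcal U\subset\mathbb R^r$ of size at most $6^r$, invariant under sign changes, with $|\langle a,v\rangle|\ge1$ for all $a\in\mathcal U$ and $v\in V$. The functions $\operatorname{sign}\langle a,\cdot\rangle$, $a\in\mathcal U$, span the odd functions on $V$.

*Step 2: an expansion of $F$.* Extend $F$ by zero outside $\mathcal C$, and set $\operatorname{sign}0=0$. For each $r$-subset $A$ of $[M]$, identify $\mathbb R^r$ with the vectors supported on $A$, and write $\mathcal U_A$ for the copy of $\mathcal U$. Let $c_A$ be the restriction of $c$ to $A$. For $u\notin A$, define

$$f_{A,u}(v)=\frac{F(v+e_u)-F(v-e_u)}{2n}.$$

This function is odd, because $F$ is even. By Step 1, there are vectors $b_{A,a}\in\mathbb R^M$, supported outside $A$, such that

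$$f_{A,u}(v)=\sum_{a\in\mathcal U_A}b_{A,a}(u)\operatorname{sign}\langle a,v\rangle\qquad(v\in V\cup\{0\}).$$

For $c\in\mathcal C$, the term $c_uf_{A,u}(c_A)$ vanishes unless $\operatorname{supp}c=A\cup\{u\}$. In that case it equals $F(c)/(2n)$. There are $2n$ such pairs $(A,u)$, so

$$\sum_A\sum_{a\in\mathcal U_A}\operatorname{sign}\langle a,c\rangle\,\langle b_{A,a},c\rangle=F(c).\tag{2}$$

*Step 3: the main features.* Let $w=(2,2^2,\dots,2^M)$, so that $\langle w,c\rangle\ne0$ on $\mathcal C$. Choose $\theta>0$, and then $\eta>0$, so that for all $A$, $a$ and $c$,

$$\eta|\langle b_{A,a},c\rangle|\le\theta|\langle w,c\rangle|\le\tfrac12.$$

For each $(A,a)$, use the two vectors $a+\eta b_{A,a}\pm\theta w$. Since $|x+y|+|x-y|=2\max(|x|,|y|)$, their joint contribution is

$$\begin{cases}2|\langle a,c\rangle|+2\eta\operatorname{sign}\langle a,c\rangle\,\langle b_{A,a},c\rangle&\text{if }c_A\ne0,\\[2pt] 2\theta|\langle w,c\rangle|&\text{if }c_A=0.\end{cases}$$

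By (2), the total is

$$2\sum_A\sum_{a\in\mathcal U_A}|\langle a,c\rangle|+2\eta F(c)+L|\langle w,c\rangle|,\qquad L=2\theta|\mathcal U|\binom{M-2n}{r}.$$

The first term depends only on $\operatorname{supp}c$, because $\mathcal U$ is invariant under sign changes.

*Step 4: correcting the last term.* Take the first $M$ columns of a Sylvester–Hadamard matrix of order $M'$, where $M\le M'<2M$. These columns are orthogonal, and the first row consists of ones. For each other row $\chi$, add the vector $L(\chi_uw_u)_u$.

Let $u^*=\max\operatorname{supp}c$. In $\sum_u\chi_uc_u2^u$, the term of index $u^*$ determines the sign. Summing over all rows and using orthogonality gives

$$\sum_\chi\Big|\sum_u\chi_uc_u2^u\Big|=\sum_\chi\chi_{u^*}c_{u^*}\sum_u\chi_uc_u2^u=M'2^{u^*},$$

which depends only on $\operatorname{supp}c$.

Finally, divide all the vectors by $2\eta$. Their number is at most $2\cdot6^r\binom Mr+2M$. This is at most $132M^r$, since $6^r/r!\le65$. ∎

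*Proof of the proposition.* Let $K$ be the union of the cells. View each $a_j$ of Lemma 3 as a continuous function on $K$, constant on each cell. Since $g(x-v)=g(x)g(v)e^{\langle x,v\rangle}$, the Stone–Weierstrass theorem shows that translates of $g$ span a dense subspace of $C(K)$. Given $\delta>0$, choose finite sums $\psi_j=\sum_l\beta_{jl}\,g(\cdot-v_{jl})$ with $|\psi_j-a_j|\le\delta$ on $K$.

Choose $\lambda>0$ with $2\lambda\sum_{j,l}|\beta_{jl}|\le\varepsilon$. For $R>0$, set $T_j=(jR,0,\dots,0)$ and

$$\kappa(x)=g(x)+\lambda\sum_j\big[\psi_j(T_j+x)+\psi_j(T_j-x)\big].$$

This function is even, bounded and analytic, and

$$\widehat\kappa(\omega)=\widehat g(\omega)\Big(1+2\lambda\sum_{j,l}\beta_{jl}\cos\langle\omega,v_{jl}-T_j\rangle\Big).$$

The bounds on $\widehat\kappa$ follow. As $\widehat\kappa>0$ everywhere, the kernel is positive definite and characteristic [17].

When $R\to\infty$, $\kappa(x-T_j)\to\lambda\psi_j(x)$ uniformly on $K$. For large $R$ we thus have $|\kappa(x-T_j)/\lambda-a_j(x)|\le2\delta$ on $K$, for all $j$. On separated samples,

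$$\Big|\frac{\sqrt n}{\lambda}\,\widehat d_{\ell_1,\mu,J}-H(\operatorname{supp}c)-F(c)\Big|\le4nJ\delta.$$

For small $\delta$, this gives (1). ∎

The regularized L1-ME statistic is a constant multiple of $\|(\Sigma+\gamma I)^{-1/2}S\|_1$. Here $S$ is the vector of differences of feature means, and $\Sigma$ is a fixed combination of the empirical covariances of the features. Our features are $O(\lambda)$ on $K$, so this norm equals $\gamma^{-1/2}\|S\|_1(1+O(\lambda^2))$. Taking $\lambda$ small gives (1) for this statistic too.

### B.2 Proof of Proposition 3.2

Let $\ell_c(v)=\sum_uc_uf(\zeta_u)v_u$. On the torus $(\mathbb R/2\pi\mathbb Z)^M$, define

$$h_c(\theta)=|\ell_c(\cos\theta)|+|\ell_c(\sin\theta)|,$$

where functions of vectors act coordinatewise.

*Linear independence.* On $(0,\pi)^M$, use the coordinates $v=\cos\theta$, so that $\sin\theta=\sqrt{1-v^2}$. Fix $c$ and consider the convex set $\{v\in(-1,1)^M:\ell_c(v)=0\}$.

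No linear form $\ell_{c'}$ with $c'\ne\pm c$ vanishes identically on this set. Nor does $\ell_{c'}(\sqrt{1-v^2})$, for any $c'\in\mathcal C$. Indeed, its quadratic Taylor term at $0$ has rank $2n\ge4$, whereas a quadratic form that vanishes on a hyperplane has rank at most $2$.

These finitely many analytic functions are therefore all nonzero at some point of the set. Near this point, $|\ell_c(v)|$ is the only non-differentiable term among all the $h_{c'}$. This proves linear independence.

*Choice of frequencies.* Apply Lemma 1 with $\sigma$ the Haar probability measure. Shifting $\theta_u$ by $\pi$ has the same effect as changing the sign of $c_u$. So $H:=\Lambda\int h_c\,d\sigma$ depends only on $\operatorname{supp}c$.

By Kronecker's theorem, the points $\theta(T)=(\langle\zeta_u,T\rangle)_{u\le M}$, $T\in\mathbb R^d$, are dense in the torus. Write $|\nu|$ for the mass of $\nu$. Then $\nu/|\nu|$ is a weak limit of empirical measures of such points. Hence there are $T_1,\dots,T_J$ with

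$$\Big|\frac{|\nu|}J\sum_jh_c(\theta(T_j))-H(\operatorname{supp}c)-F(c)\Big|<\tfrac12\operatorname{gap}(F)\qquad(c\in\mathcal C).$$

For samples located at the points $\zeta_u$, the sum over $j$ equals $\sqrt n\,\widehat d_{\ell_1,\Phi,J}$. By continuity, (1) holds when the cells are small enough balls around these points. ∎

## C Lower bounds for every kernel

A distribution that is uniform on a random subset is hard to detect for every test; see the negative result in [6]. We keep a limited number of random subsets. There are few enough for some test to recognize them, but enough to fool each test in $\mathcal T(q,J)$. This use of a union bound follows Newman [9].

Given disjoint balls as cells and $S\subset[M]$, let $U_S$ be the law obtained by drawing a uniform cell in $S$, and then a uniform point in this cell. Put $U=U_{[M]}$.

### C.1 Counting tests

We use Warren's theorem [18] in the form given in [5]. If $L\ge D$, then $L$ polynomials of degree at most $\Delta\ge1$ in $D$ real variables take at most $(8e\Delta L/D)^D$ sign patterns in $\{-,0,+\}^L$. By repeating polynomials, the bound $(8e\Delta L)^D$ holds for all $L\ge1$.

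**Lemma 4.** *Let $s,q\ge2$, $J\ge1$, $M\ge4$ and $D=\max\{(s^2M)^q,JsM\}$. There is a set $\mathcal B$ of Boolean functions, each defined on some $[M]^{n_1}\times[M]^{n_2}$ with $n_1+n_2\le s$, such that*

$$\log|\mathcal B|\le6Ds\log(sM),$$

*and with the following property. For any cells, and any test in $\mathcal T(q,J)$ with $n_1+n_2\le s$, there is a random element $\psi$ of $\mathcal B$ such that, for all nonempty $S,S'$, the rejection probability under $(U_S,U_{S'})$ is $\mathbb E[\psi(S,S')]$. Here $\psi(S,S')$ denotes the mean of $\psi$ over $S^{n_1}\times S'^{\,n_2}$.*

*Proof.* By conditioning, it suffices to treat a test that is not a mixture. Put $t=n_1+n_2$ and $\Xi=[s]\times[M]$.

Draw a table of independent points $(\xi_{i,u})_{(i,u)\in\Xi}$, with $\xi_{i,u}$ uniform in cell $u$. A sample from $(U_S,U_{S'})$ is obtained as $z_i=\xi_{i,u_i}$, where $(u_i)_{i\le t}$ is uniform on $S^{n_1}\times S'^{\,n_2}$ and independent of the table. Given the table, the test is a Boolean function $\psi$ of $(u_i)$. The law of the table does not depend on $S$ or $S'$. It remains to count the functions $\psi$ that can arise, over all tests and all tables.

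Given the table, the statistic defines a function $G$ on $\Xi^t$, a set of size at most $R:=(sM)^s$. We count the orderings of $\Xi^t$, with ties, that $G$ can induce. Each is determined by at most $R^2$ comparisons.

*Type (a).* The function $G$ is linear in at most $s^q(sM)^q\le D$ parameters. There are at most $(8eR^2)^D$ orderings.

*Type (b).* Let $\mathbf K=\Psi^T\Psi/\gamma$. The matrix determinant lemma and Sylvester's identity give

$$1+G=\frac{\det\big(I+(C+ww^T)\mathbf K\big)}{\det(I+C\mathbf K)},$$

where the denominator is positive. Take as parameters the entries of $C$ and $w$, and the inner products of the feature vectors of the table points, divided by $\gamma$. There are at most $s^2+s+(sM)^2\le D$ of them. Each comparison is the sign of a polynomial of degree at most $5s$. There are at most $(40esR^2)^D$ orderings.

*Type (c).* Each feature has $sM$ values on the table. Its differences of means are at most $R$ linear forms in these values, and they take at most $(8eR)^{sM}$ sign patterns. Once the patterns of all $J$ features are fixed, $G$ is linear in the $JsM\le D$ parameters. There are at most $(8eR)^D(8eR^2)^D$ orderings.

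Since $R\ge16s^2\ge64$, each of the three bounds is at most $(500R^3)^D\le R^{5D}$.

The set $\Xi^t$ is closed under permutations of the $t$ positions, so the ordering determines the permutation p-values. For a given ordering, each of the two calibrations yields at most $R+1$ tests as the cutoff varies. There are three types and at most $s^2$ pairs $(n_1,n_2)$. Therefore $|\mathcal B|\le6s^2(R+1)R^{5D}\le R^{6D}$. ∎

### C.2 A random family of alternatives

**Lemma 5.** *Keep the notation of Lemma 4. Let $n\ge2$, $\eta\in(0,1)$, and let $m,N$ be positive integers with $M\ge\max(2m,6n)$. Assume that*

$$s^2\le\eta m,\qquad N\eta^2\ge4Ds\log(sM),\qquad\frac{n^2}m+N\Big(\frac{3m}M\Big)^{2n}\le\frac{\eta^2}3.\tag{3}$$

*Then there are a nonempty finite list of pairs $(S,S')$ of disjoint $m$-subsets of $[M]$, and an even function $F$ on $\mathcal C$, such that the following holds for any cells.*

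1. *Under each listed $(U_S,U_{S'})$, with $n$ observations per sample, the probability that the sample is separated and $\pi_F=\alpha_n$ is at least $1-\eta$.*
2. *For every test in $\mathcal T(q,J)$ with $n_1+n_2\le s$, the average power over the list exceeds the rejection probability under $(U,U)$ by at most $3\eta$.*

*Proof.* Draw $N$ independent uniform ordered pairs $(S_i,S_i')$ of disjoint $m$-subsets. Say that $c$ *matches* $i$ if its positive entries lie in $S_i$ and its negative entries lie in $S_i'$. Set $F(c)=1$ if $c$ or $-c$ matches some $i$, and $F(c)=0$ otherwise.

*The statistic $F$ succeeds.* Draw a sample from pair $i$. It is separated except with probability at most $n^2/m$, and its configuration $c$ then matches $i$. No other configuration with the same support matches $i$.

There are $\binom{2n}n\le4^n$ configurations with this support. The pairs $j\ne i$ are independent of the sample, and a given configuration matches $j$ with probability at most

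$$\Big(\frac m{M-2n}\Big)^{2n}\le\Big(\frac{3m}{2M}\Big)^{2n}.$$

If there is no such match, then among the configurations with this support, $F$ equals $1$ only at $\pm c$. In that case $\pi_F=\alpha_n$.

Let $r_i$ be the probability, given all the subsets, that the event of item 1 fails under pair $i$. By the third condition in (3), $\mathbb Er_i\le\eta^2/3$. By Markov's inequality, with probability at least $2/3$,

$$\frac1N\sum_ir_i\le\eta^2.\tag{4}$$

*The competitors fail.* Fix $\psi\in\mathcal B$. Compare two laws for the cell labels. The first is uniform on $[M]^{n_1+n_2}$. The second is uniform on $S_1^{n_1}\times S_1'^{\,n_2}$, averaged over $(S_1,S_1')$.

Both laws are invariant under permutations of $[M]$, so they agree conditionally on all labels being distinct. Under each, a repeated label has probability at most $s^2/(2m)\le\eta/2$. Hence

$$\mathbb E\,\psi(S_1,S_1')\le\psi([M],[M])+\eta.$$

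Now apply Hoeffding's inequality and a union bound over $\mathcal B$. By the second condition in (3), $|\mathcal B|e^{-2N\eta^2}<1/3$. So with probability more than $2/3$,

$$\frac1N\sum_i\psi(S_i,S_i')\le\psi([M],[M])+2\eta\qquad\text{for all }\psi\in\mathcal B.\tag{5}$$

*The list.* Fix subsets that satisfy (4) and (5), and keep the function $F$ that they define. Remove from the list the pairs with $r_i>\eta$. By (4), they form a fraction at most $\eta$ of it. Item 1 then holds. The removal raises the average in (5) by at most $\eta$, and Lemma 4 gives item 2. ∎

### C.3 Proofs of Theorems 4.1 and 4.2

In Theorem 4.1 and in item 1 of Theorem 4.2, we apply Lemma 5 with $\eta=\varepsilon/3$. The list and the function $F$ do not depend on the cells. We choose the cells and the frequencies by Proposition 3.2, and then the kernel and the locations by Proposition 3.1.

Both $\ell_1$ statistics dominate $F$. Being symmetric, they return the p-value $\alpha_n$ on every separated sample with $\pi_F=\alpha_n$. A level-$\alpha$ competitor rejects under $(U,U)$ with probability at most $\alpha$, so its average power is at most $\alpha+\varepsilon$. It remains to check (3).

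**Theorem 4.1.** Take $q=2n-1$, $J=J_0$, and

$$m=\Big\lceil\max\Big(\frac{s^2}\eta,\frac{6n^2}{\eta^2}\Big)\Big\rceil,\qquad N=\Big\lfloor\frac{\eta^2}6\Big(\frac M{3m}\Big)^{2n}\Big\rfloor.$$

The first and third conditions hold by construction. For large $M$, we have $N\eta^2\ge c_1M^{2n}$, where $c_1>0$ depends only on $n,s,\varepsilon$. Moreover, for $M\ge s$,

$$4(s^2M)^{2n-1}s\log(sM)=o(M^{2n}),\qquad4(J_0sM)\,s\log(sM)\le8s^2c_0M^{2n}.$$

The second condition therefore holds for large $M$ with $c_0=c_1/(8s^2)$. ∎

**Theorem 4.2, item 1.** Take $q=2$, $J=1$, and

$$s=\lfloor B^{n/15}\rfloor,\qquad m=s^3,\qquad M=Bm,\qquad N=s^{14}.$$

The family is $B$-bounded, because $U_S\le(M/m)U$. For $n\ge15$ we have $s\ge B$, so $M\le s^4$ and $D\le s^{12}$. Since $B\ge9$, we also have $(3/B)^2\le1/B$. Hence

$$\frac{s^2}m=\frac1s,\qquad\frac{4Ds\log(sM)}N\le\frac{20\log s}s,\qquad\frac{n^2}m+N\Big(\frac3B\Big)^{2n}\le\frac{n^2}{s^3}+B^{-n/15}.$$

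All three bounds tend to $0$ as $n\to\infty$, uniformly in $B\ge9$. So (3) holds for $n\ge n_0(\varepsilon)$, as does $M\ge\max(2m,6n)$. ∎

**Theorem 4.2, item 2.** We use the standard hybrid argument. Let $U$ be the probability measure in the definition of a $B$-bounded family. For $l\le n$, let $\varphi_l(w,y)\in[0,1]$ be the value of $\varphi$ when $y_l=y$ and the other $2n-1$ observations are $w$. Define

$$k(y,y')=\frac1n\sum_{l=1}^n\int\varphi_l(w,y)\,\varphi_l(w,y')\,dU^{\otimes(2n-1)}(w).$$

This kernel is positive definite and takes values in $[0,1]$.

Fix a pair $(P,Q)$ of the family, and put

$$\Delta_l(w)=\int\varphi_l(w,y)\,d(Q-P)(y),\qquad H_l=P^{\otimes n}\otimes Q^{\otimes(l-1)}\otimes P^{\otimes(n-l)}.$$

Changing the law of the $y_l$ from $P$ to $Q$ one at a time gives $\delta\le\sum_l\int\Delta_l\,dH_l$. Since $H_l\le B^{2n-1}U^{\otimes(2n-1)}$, the Cauchy–Schwarz inequality gives

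$$\delta^2\le nB^{2n-1}\sum_l\int\Delta_l^2\,dU^{\otimes(2n-1)}=n^2B^{2n-1}\,\mathrm{MMD}_k^2(P,Q).$$

For a kernel with values in $[0,1]$ and $n'$ observations per sample, the empirical MMD is within $\big(4+2\sqrt{\log(2/\alpha)}\big)/\sqrt{n'}$ of its population value with probability at least $1-\alpha$ [6, Theorem 7]. Reject when it exceeds $\delta/(2nB^{n-1/2})$. Both error probabilities are at most $\alpha$ once $n'$ exceeds an absolute constant times $n^2B^{2n-1}\delta^{-2}\log(2/\alpha)$. ∎
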